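\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}[1]{Eq.~\ref{#1}}

\title{Hyper-Systolic Computing with Limited Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyper-systolic method computes all pairwise interactions of $n$
elements on $n$ processors with $O(\sqrt n)$ cyclic shifts, but it stores
of order $\sqrt n$ arrays. We ask how many shifts are needed if only $M$
arrays may be stored and the symmetric interaction may be evaluated
$\rho$ times per pair on average, $1\le\rho\le2$. We consider fixed SIMD
programs that treat the interaction as a black box and never feed its
values back into its arguments; the data may be coded by arbitrary
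rational operations. For $6\le M\le\sqrt{(5-\rho)n}$, such a program needs
at least $(5-\rho)n/(2M)+M/2-3$ shifts. For fixed $\rho$ and
$M,n\to\infty$, we attain this bound up to a factor $1+o(1)$ if $\rho=1$,
if $M=o(\sqrt n)$, or if $3M^2\le2(2-\rho)n$. Thus, for growing
$M=o(\sqrt n)$, evaluating each pair twice saves asymptotically a quarter
of the communication, and further evaluations save no more. The least
storage that allows the optimal $(2+o(1))\sqrt n$ shifts is
$(2-\sqrt{\rho-1}+o(1))\sqrt n$ arrays.
\end{abstract}

\section{Introduction}

Direct simulations of stars, vortices or charged molecules spend most of
their time on sums of a pair function $f(x_i,x_j)$ over $n$ elements. If
every element lives on its own processor and data move by cyclic shifts
of whole arrays, three resources compete: shifts, stored arrays, and
evaluations of $f$. Two methods mark the ends of the range of storage:
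\begin{itemize}
\item The systolic method stores a constant number of arrays and makes
about $n$ shifts.
\item The hyper-systolic method of Lippert, Seyfried, Bode and Schilling
\cite{LSBS} keeps shifted copies of the input. With their regular base it
makes about $2\sqrt{2n}$ shifts and, as they implement it, stores about
$\sqrt{2n}$ arrays. They show that no base can do with fewer than about
$2\sqrt n$ shifts. By the recent theorem of Li, Li and Luo \cite{LLL} on
difference bases, this number is asymptotically attained for all $n$; the
general prescription of \cite{LSBS} then stores about $2\sqrt n$ arrays.
\end{itemize}
For $M$ stored arrays, $M=O(\sqrt n)$, the right order of the
communication is known to be $n/M$, by the work of Driscoll et al.\
\cite{DRISCOLL}; see also \cite{CHRIST}. The regular base with shift
constant $M/2$ gives about $2n/M+M$ shifts. Sharp leading constants are
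known for the tiles of certain loop nests \cite{DR} and for symmetric
matrix kernels \cite{BEAUMONT,ALDAAS}, but we know of none for the
communication of the present problem with limited storage.

It is a familiar observation in molecular dynamics that using one value
of $f$ for both partners saves computation but costs communication
\cite{PLIMPTON}. With limited storage, however, simply giving up the
symmetry gains nothing: if $M/2$ coordinate arrays and $M/2$ result
arrays rest while coordinates pass by, about $2n/M$ shifts are needed
again.

In this paper we show that the three resources are tied together by
\begin{equation}
B(n,M,\rho)=\frac{(5-\rho)\,n}{2M}+\frac M2 ,
\label{LAW}
\end{equation}
where $\rho\in[1,2]$ is the mean number of evaluations per pair. For
black-box programs without feedback, and $6\le M\le\sqrt{(5-\rho)n}$, at
least $B-3$ shifts are needed. For growing $M$ we construct matching
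algorithms in a two-dimensional region of the parameters. It contains the
whole range $M\le2\sqrt n$ under the convention $\rho=1$ of \cite{LSBS},
and all $\rho$ when $M=o(\sqrt n)$. Table~\ref{COMPARE} lists some cases.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
stored arrays & $\rho$ & regular base, $2n/M+M$ & optimum\\
\hline
$1\ll M\ll\sqrt n$ & 1 & $2n/M$ & $2n/M$\\
$1\ll M\ll\sqrt n$ & 2 & $2n/M$ & $\frac32\,n/M$\\
$\sqrt n$ & 1 & $3\sqrt n$ & $\frac52\sqrt n$\\
$\sqrt n$ & 2 & $3\sqrt n$ & $2\sqrt n$\\
$\sqrt{2n}$ & 1 & $2\sqrt{2n}$ & $\frac32\sqrt{2n}$\\
\hline
\end{tabular}
\caption{Numbers of shifts, to leading order, in the model of
section~\ref{CP}.\label{COMPARE}}
\end{table}

Section~\ref{CP} defines the model and states the results, and
section~\ref{LOWER} proves the lower bound. Section~\ref{UPPER} gives the
algorithms. For $M=o(\sqrt n)$ they are explicit and elementary. For $M$
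of order $\sqrt n$ we need a version of the theorem of \cite{LLL} for
arbitrary graphs, which we derive with two tools from that paper.
Section~\ref{DISC} says what remains open.

\section{The Computational Problem\label{CP}}

The task is to compute
\begin{equation}
y_i=\sum_{j\ne i}f(x_i,x_j),\qquad i\in\Z_n,
\label{GENERIC}
\end{equation}
for a symmetric function $f$. An antisymmetric $f$, such as a force, only
changes signs in what follows.

There are $n$ processors, indexed by $\Z_n$, with $M$ registers each. The
$n$ registers with the same number form an \emph{array}. At the start one
array holds $(x_i)$ and the others are zero. At the end a specified array
must hold $(y_i)$. A \emph{program} is a fixed sequence of instructions,
each executed by all processors. There are three kinds:
\begin{enumerate}
\item A \emph{shift} moves one array cyclically, in place, by an
arbitrary stride.
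\item A \emph{local operation} overwrites one register with a rational
function of some registers of the same processor, its operands.
\item An \emph{evaluation} applies $f$ to two registers and writes the
value into a third.
\end{enumerate}
The content of a register is \emph{pure} if it was obtained from the
initial contents by shifts and local operations alone. We make two
assumptions. There is \emph{no feedback}: the arguments of $f$ are always
pure. And $f$ is a \emph{black box}: its values at different unordered
pairs of rational functions of $x$ are independent indeterminates, and
\eq{GENERIC} must hold identically. The systolic and hyper-systolic
methods are programs of this kind. So are methods that send and store
coded combinations of coordinates or results.

Let $T(n,M,\rho)$ be the least number of shifts in a program with $M$
arrays and at most $\rho n/2$ evaluation instructions.

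\begin{theorem}\label{THM:LOWER}
If $1\le\rho\le2$ and $6\le M\le\sqrt{(5-\rho)n}$, then
\[ T(n,M,\rho)\ge B(n,M,\rho)-3 . \]
The bound for $\rho=2$ holds for any number of evaluations. Moreover,
every program makes at least $2\sqrt{n-1}-2$ shifts, whatever its storage
and its number of evaluations.
\end{theorem}

\begin{theorem}\label{THM:UPPER}
Fix $\rho\in[1,2]$. Let $n\to\infty$, $M\to\infty$ and $M/\sqrt n\to\mu$,
and suppose that
\[
\text{\rm(a) } 3\mu^2\le2(2-\rho),\quad\text{or}\quad
\text{\rm(b) } \rho=1,\ \mu\le2,\quad\text{or}\quad
\text{\rm(c) } \mu=2-\sqrt{\rho-1}.
\]
Then $T(n,M,\rho)=(1+o(1))\,B(n,M,\rho)$.
\end{theorem}

Case (a) includes $\mu=0$ for every $\rho$. In case (c) we have
$B\sim2\sqrt n$, and $B$ is strictly decreasing in $M$ up to this point.
Hence $(2-\sqrt{\rho-1}+o(1))\sqrt n$ arrays are necessary and sufficient
for the optimal $(2+o(1))\sqrt n$ shifts.

The lower bound in Theorem~\ref{THM:UPPER} follows from
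Theorem~\ref{THM:LOWER}, whose last sentence covers the endpoint
$\rho=1$, $\mu=2$.

\section{The Lower Bound\label{LOWER}}

\subsection{Motivation}

A word that enters a processor meets at most $M$ others. Counts of this
kind underlie communication bounds since Hong and Kung \cite{HK}. The
constant depends on which encounters are counted, and we count all of
them. For each pair $\{i,j\}$, the coordinate $x_i$ must meet $x_j$, a
partial sum of $y_i$ must meet $x_j$, and a partial sum of $y_j$ must
meet $x_i$. If the pair is evaluated only once, the two partial sums must
also meet each other. So a pair needs three or four encounters, at least
$5-\rho$ on average. A processor offers about $MT-M^2/2$ encounters,
since its storage is empty at first. Comparing this with $(5-\rho)n/2$
gives \eq{LAW}.

To make this valid for coded data, we replace sets of words by vector
spaces and encounters by quadratic forms. Rank arguments have been used
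for the communication of bilinear algorithms in \cite{SDH}. The backward
pass below is the reverse differentiation of \cite{BS}.

\subsection{A moving subspace}

For a space $Z$ of linear forms, let $Z^2$ be the span of all products of
two of its elements. For a sequence of spaces $Z_0,\dots,Z_\ell$, define
its \emph{intake} as
\[
\dim Z_0+\sum_{t=1}^\ell\dim\frac{Z_t}{Z_t\cap Z_{t-1}}
=\dim Z_\ell+\sum_{t=1}^\ell\dim\frac{Z_{t-1}}{Z_t\cap Z_{t-1}} .
\]
The two expressions agree because their difference telescopes.

\begin{lemma}\label{WALK}
If all $Z_t$ have dimension at most $M$ and the intake is at most $N$,
then $\dim\sum_tZ_t^2\le\sum_{s=1}^N\min(s,M)$.
\end{lemma}

\begin{proof}
Build $Z_0$ from the zero space one vector at a time. Go from $Z_{t-1}$
to $Z_t$ by passing to their intersection and then adding one vector at a
time. There are at most $N$ additions. If the $s$-th adds $z$ and
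produces $Z$, then $\dim Z\le\min(s,M)$, and the span of all products
seen so far grows only by $zZ$.
\end{proof}

\subsection{Proof of Theorem~\ref{THM:LOWER}}

Take a program with $T$ shifts. Let $\K$ be the field of rational
functions in the $x_i$ and the values of $f$. We work with linear forms
over $\K$ in $2n$ new variables $\xi_i,\eta_i$. Time $t$ is the moment
after the $t$-th instruction.

To a pure register with content $g$ attach the form
$\sum_i(\partial g/\partial x_i)\,\xi_i$. Let $U_{P,t}$ be the span of
these forms over the pure registers of processor $P$ at time $t$.

To every register $r$ attach a form $w_t(r)$ in the $\eta_i$, going
backwards in time. At the end, the output register of processor $i$ gets
$\eta_i$, and all others get $0$. In a shift the forms travel with the
contents. If a local operation $g$ overwrites register $k$, put
\[
w_{t-1}(r)=w_t(r)+(\partial_rg)\,w_t(k)\quad(r\ne k),\qquad
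w_{t-1}(k)=(\partial_kg)\,w_t(k)
\]
for the registers of that processor, the derivatives being taken at the
actual contents. If an evaluation overwrites $k$, put $w_{t-1}(k)=0$,
keep the other forms, and call $w_t(k)$ the \emph{weight} of this
evaluation on this processor. By the chain rule, the weights of all
evaluations that produce the indeterminate $\varphi=f(x_i,x_j)$, $i\ne j$,
add up to
\begin{equation}
\sum_m\frac{\partial y_m}{\partial\varphi}\,\eta_m=\eta_i+\eta_j .
\label{WEIGHTS}
\end{equation}
Let $W_{P,t}$ be the span of the $w_t(r)$ over the \emph{impure}
registers of $P$, and put $Z_{P,t}=U_{P,t}\oplus W_{P,t}$. Each register
contributes one form, so $\dim Z_{P,t}\le M$.

\paragraph{The intake.}
Drop the index $P$. A local operation or an evaluation gives
$U_t\subseteq U_{t-1}$, because a pure result has pure operands. It also
gives $W_{t-1}\subseteq W_t$: if $r$ is impure at time $t-1$ and
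$\partial_rg\ne0$, then $k$ is impure at time $t$. In a shift, the first
inclusion can fail only if the arriving word is pure, and the second only
if the departing word is impure. Each fails by at most one dimension.
Initially $\dim U=1$, and finally $\dim W\le1$. Use the first expression
for the intake of $U$ and the second for that of $W$. The intake of
$(Z_{P,t})_t$ is their sum, and so it is at most
\begin{equation}
N_P=2+\#\{\text{pure words received by }P\}
     +\#\{\text{impure words sent by }P\}.
\label{INTAKE}
\end{equation}
All processors execute the same instructions, so each array is entirely
pure or entirely impure. Thus $N_P=T+2$.

\paragraph{The encounters.}
Let $S=\sum_{P,t}Z_{P,t}^2$. Just after an evaluation of $f(x_i,x_j)$
with weight $c$ on processor $P$, the space $Z_{P,t}$ contains $\xi_i$,
$\xi_j$ and $c$. By \eq{WEIGHTS} each pair is evaluated at least once.
Summing over its evaluations, we find that $S$ contains
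\[
\xi_i\xi_j,\qquad \xi_i(\eta_i+\eta_j),\qquad \xi_j(\eta_i+\eta_j).
\]
If the pair is evaluated exactly once, then $c=\eta_i+\eta_j$, and $S$
contains $(\eta_i+\eta_j)^2$ as well. All these forms, for all pairs, are
linearly independent. Indeed, each has a monomial that occurs in no other
one, namely $\xi_i\xi_j$, $\xi_i\eta_j$, $\xi_j\eta_i$ or $\eta_i\eta_j$.

There are at most $\rho n^2/2$ evaluations in all, so at least
$n(n-1)-\rho n^2/2$ pairs are evaluated exactly once. With
Lemma~\ref{WALK},
\begin{equation}
\frac n2\bigl((5-\rho)n-5\bigr)\le\dim S\le
\sum_P\sum_{s=1}^{N_P}\min(s,M).
\label{MAIN}
\end{equation}
For $\rho=2$, the left inequality already follows from the first three
forms, with no limit on the evaluations.

If $T+2<M$, \eq{MAIN} gives $M(M-1)\ge(5-\rho)n-5\ge M^2-5$, contrary to
$M\ge6$. Hence $T+2\ge M$, and
\[
M(T+2)-\tfrac12M(M-1)\ge\tfrac12\bigl((5-\rho)n-5\bigr).
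\]
This yields $T\ge B-\frac52-\frac5{2M}\ge B-3$.

Finally, the spaces $U_P=\sum_tU_{P,t}$ and $W_P=\sum_tW_{P,t}$ have
dimensions adding up to at most $T+2$. The $n(n-1)$ independent forms
$\xi_i(\eta_i+\eta_j)$ lie in $\sum_PU_PW_P$. Therefore
$(T+2)^2/4\ge n-1$. \qed

\subsection{More general machines\label{MIMD}}

Suppose that the processors may execute different local operations and
evaluations, at most $\rho n^2/2$ evaluations in all, and that a shift
may be any permutation of an array. Every word moved is still counted
exactly once in \eq{INTAKE}, at its receiver or at its sender. So
$\sum_PN_P=n(T+2)$, and \eq{MAIN} gives $T\ge(5-\rho)n/(2M)-3$ for all
$M\ge3$. For growing $M=o(\sqrt n)$, the algorithms below are therefore
asymptotically optimal on such MIMD machines too.

\section{Hyper-Systolic Algorithms with Limited Storage\label{UPPER}}

\subsection{Motivation}

For $\rho=2$ the proof shows what to avoid: an encounter of two result
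arrays is wasted. We therefore fill almost all of the storage with
coordinate arrays and keep them in a queue. When a copy enters the queue,
we compute its interactions with the older copies and send their sum home
at once. When it leaves, we do the same with the younger copies. Each
copy costs three shifts and completes about $M$ pairs per processor. The
regular base pays four shifts for as many pairs.

As a small example, let $n=15$, let the queue hold three copies, and use
the offsets $0,1,4,6,12$ in this order. Neighbours differ by $1,3,2,6$,
and offsets two places apart differ by $4,5,8\equiv-7$. Every distance on
the ring occurs exactly once. We need sequences that come close to this
for long queues and for all large $n$.

\subsection{The algorithm}

We separate the use of storage from the choice of offsets. A
\emph{schedule} on a finite set of items is a sequence of moves. Each
item is \emph{loaded} once and later \emph{discarded}. In between it may
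be \emph{opened} and \emph{closed} again any number of times. The
\emph{cost} is the number of loads and openings. The \emph{width} is the
largest value, over time, of the number of loaded items plus the number
of open items.

Item $u$ \emph{sees} another item $v$ if at some moment both are loaded
and $u$ is open. If each sees the other, $uv$ is an \emph{edge}. The edge
is \emph{joint} if at some moment both are open, and \emph{split}
otherwise. A \emph{base} for the schedule assigns an offset $a_v\in\Z_n$
to each item, such that every distance $d\in\{1,\dots,\lfloor
n/2\rfloor\}$ equals $\pm(a_u-a_v)$ for some edge $uv$.

\begin{lemma}\label{RUN}
Let a schedule of width $m$ and cost $c$ have a base in which all but
$D$ distances are represented by joint edges. Then there is a program
with $m+3$ arrays, $c$ shifts and at most $n/2+D$ evaluations.
\end{lemma}

\begin{proof}
Reserve one array for $x$, one for $y$, and one for the current value of
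$f$. Choose one edge for each distance, a joint one if possible. Then
follow the schedule:
\begin{enumerate}
\item To load $v$, copy $x$ into a free array and shift it, so that
processor $i$ holds $x_{i+a_v}$. To discard $v$, release this array.
\item To open $v$, clear a free array. On processor $i$ it collects terms
of $y_{i+a_v}$. To close $v$, shift this array home, add it to $y$ and
release it.
\item For a chosen joint edge $uv$, evaluate $f(x_{i+a_u},x_{i+a_v})$
once, while both items are open, and add it to both result arrays. For a
chosen split edge, evaluate it once for $u$ and once for $v$, each at a
moment when that item sees the other. For the distance $n/2$, add it for
$u$ only.
\end{enumerate}
The edge chosen for $d$ contributes to each $y_j$ exactly the terms with
partners $j\pm d$.
\end{proof}

Most of our schedules are \emph{queues}. The items stand in a row, and
each is either \emph{full}, of size $2$, or \emph{light}, of size $1$.
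They are loaded in order. Before each load, the oldest items are
discarded as far as is necessary to keep the total size within a capacity
$m$. At the end the rest are discarded in order. A full item is open
during its whole stay. A light item is opened and closed just after it is
loaded, and again just before it is discarded. Thus a full item costs
$2$, a light item costs $3$, and the width is at most $m+1$.

Suppose that $u$ precedes $v$ and that their stays overlap. Then $v$ sees
$u$ on entering, and $u$ sees $v$ on leaving. So $uv$ is an edge, and it
is joint unless both items are light.

\subsection{Interleaved regular bases\label{SMALL}}

We prove Theorem~\ref{THM:UPPER} for $\mu=0$, where $M=o(n/M)$. Put
$D=\lfloor(\rho-1)n/2\rfloor$. We treat the distances above $D$ with
joint edges, and afterwards the distances up to $D$ with a queue of light
items. By Lemma~\ref{RUN} this takes at most $\rho n/2$ evaluations.

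\paragraph{Long distances.}
Here the regular base of \cite{LSBS} suffices. Let
$K=\lfloor(M-5)/2\rfloor$. Keep $K$ items with offsets $0,-1,\dots,1-K$
loaded and open. Load and open, one at a time, items with offsets
$D+1+jK$, where $0\le j<\lceil(n/2-D)/K\rceil$, closing and discarding
each before the next. The width is at most $M-3$, and the cost is
\begin{equation}
2K+2\lceil(n/2-D)/K\rceil=\bigl(2(2-\rho)+o(1)\bigr)\,n/M .
\label{LONG}
\end{equation}

\paragraph{Short distances.}
We interleave arithmetic progressions whose steps are nearly equal. Fix a
prime $q$, and put $h=q^2+q+1$ and $r=q+2$. By Singer's theorem
\cite{SINGER}, $\Z_h$ has a subset of $q+1$ elements whose differences
cover $\Z_h$. Listing one of them twice, we obtain
$c_1,\dots,c_r\in[0,h)$ such that every residue modulo $h$ is $c_i-c_j$
for some $i\ne j$.

Let $w=\lfloor(M-4)/r\rfloor-1$, which exceeds $r\cdot r!$ for large $M$.
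Let $g$ be the least positive integer with
\[
g\equiv1\pmod{r!},\qquad g\,(w-r\cdot r!)\ge D/h+1,
\]
and put $g_i=g+i\cdot r!$. The numbers $g_1,\dots,g_r$ are pairwise
coprime: a common prime factor of two of them would be at most $r$, and
all are $1$ modulo $r!$. Take light items $(\sigma,i)$ with offsets
\begin{equation}
a_{\sigma,i}=c_i+h\,g_i\,\sigma,\qquad 0\le\sigma\le g+2w,\quad1\le i\le r,
\end{equation}
in lexicographic order, in a queue of capacity $M-4$. Two items
$(\sigma,i)$ and $(\tau,j)$ form an edge whenever $|\sigma-\tau|\le w$.

Let $1\le d\le D$. Write $d=c_i-c_j+hz$ with $i\ne j$; then
$0\le z\le D/h+1$. Choose $\tau\in[0,g_i)$ so that
$\sigma=(z+g_j\tau)/g_i$ is an integer. Then $\sigma\ge0$ and
\[
|\sigma-\tau|=\frac{|z+(g_j-g_i)\tau|}{g_i}\le\frac zg+r\cdot r!\le w .
\]
In particular $\sigma,\tau\le g+2w$. So $(\sigma,i)$ and $(\tau,j)$ form
an edge, and their offsets differ by $d$.

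The cost of this part is
\[
3r(g+2w+1)=\Bigl(\frac{r^2}h\cdot\frac{3(\rho-1)}2+o(1)\Bigr)\frac nM .
\]
Since $r^2/h\to1$ as $q\to\infty$, adding \eq{LONG} gives
$T\le(5-\rho+o(1))\,n/(2M)$, as required.

\subsection{Additive Number Theory: bases for a graph}

When $M$ is of order $\sqrt n$, the filling and emptying of the storage
can no longer be neglected. We need a base in which almost every edge
represents a new distance, including the edges of these two phases. The
following theorem provides one for any schedule, once its items are
replaced by large blocks.

\begin{theorem}\label{THM:GRAPH}
Let $H$ be a fixed simple graph with $e\ge1$ edges. As $n\to\infty$, there
are sets $A_v\subseteq\Z_n$, one for each vertex, with
$|A_v|\le(1+o(1))\sqrt{n/(2e)}$, such that the sets $A_u-A_v$, over all
ordered pairs of adjacent vertices, cover $\Z_n$.
\end{theorem}

The size is best possible by counting. Both steps of the proof use ideas
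of Li, Li and Luo. The first adapts the hyperplane lifting of
\cite[Section~3]{LLL}, which they in turn adapt from earlier work on
covering codes.

\begin{lemma}\label{GROUP}
For every $\eps>0$ there are a finite abelian group $G$ and sets
$B_v\subseteq G$ with $|B_v|\le(1+\eps)\sqrt{|G|/(2e)}$, such that the
sets $B_u-B_v$, for adjacent $u,v$, miss at most $\eps|G|$ elements.
\end{lemma}

\begin{proof}
We may replace each vertex of $H$ by $t$ copies and each edge by the
$t^2$ edges between copies; the union of the sets for the copies then
serves for the original vertex. By the prime number theorem we may thus
assume that there is a prime $q$, as large as we wish, with
$q+1\le2e\le(1+\eps)q$. Fix $q+1$ ordered pairs of adjacent vertices.

Let $\ell$ be a large odd prime, and give the vertices distinct lines
$L_v$ through the origin of $\F_\ell^2$. A \emph{point} is a pair $(v,a)$
with $a\in L_v$. For $z\in\F_\ell^2$ and each fixed pair $(u,v)$, write
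$z=a-a'$ with $a\in L_u$ and $a'\in L_v$, and call $\{(u,a),(v,a')\}$ a
\emph{link} of $z$. Call $z\ne0$ \emph{regular} if its $q+1$ links are
pairwise disjoint.

Let $\pi_{uv}$ be the projection onto $L_u$ along $L_v$. At the vertex
$u$, the link for $(u,v)$ uses $\pi_{uv}z$, and the link for $(v,u)$ uses
$-\pi_{uv}z$. For fixed $u$ the linear maps $\pm\pi_{uv}$ are all
different, so two of them agree on at most $\ell$ vectors. Hence all but
$O(\ell)$ vectors are regular, with a constant depending only on the
graph. Let $R$ be a maximal set of regular vectors no two of which are
opposite, and put $g=|R|$. From now on we use only links of elements of
$R$. A link determines $z$ up to sign, so it belongs to only one $z\in R$.

Let $\Omega=(\F_q^2)^R\times\F_q$, of dimension $2g+1$. In the plane with
index $z$, assign the $q+1$ lines through the origin bijectively to the
links of $z$. For a link $\lambda$ of $z$, let $\Omega_\lambda$ be the
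hyperplane of vectors whose $z$-component lies on the line of $\lambda$.
The hyperplanes of the links of $z$ cover $\Omega$.

For a point $P$, let $\Omega_P$ be the intersection of the
$\Omega_\lambda$ with $P\in\lambda$, or $\Omega$ if there are none. This
imposes at most one condition in each plane, so $\dim\Omega_P\ge g+1$. If
$\lambda=\{P,Q\}$ is a link of $z$, then
\[
\Omega_P+\Omega_Q=\Omega_\lambda .
\]
Indeed, in the plane $z$ both spaces have the line of $\lambda$. In any
other plane, either one of them is unrestricted or they have different
lines.

Choose independent uniformly random linear maps
$\psi_P:\F_q^g\to\Omega_P$. For $\lambda=\{P,Q\}$ consider the map
$(\alpha,\beta)\mapsto\psi_P\alpha-\psi_Q\beta$ from $\F_q^{2g}$ to
$\Omega_\lambda$, which has the same dimension. If $\alpha,\beta\ne0$,
the value is uniform on $\Omega_\lambda$. If just one of them is nonzero,
the value vanishes with probability at most $q^{-g-1}$. So the expected
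number of nonzero kernel vectors is at most $1+2/q\le2$. A nontrivial
kernel has at least $q-1$ of them. We can therefore fix the $\psi_P$ so
that the map is onto for all but a fraction $2/(q-1)$ of the links.

Put $G=\F_\ell^2\times\Omega$ and
\[
B_v=\{(a,\psi_{(v,a)}\alpha):a\in L_v,\ \alpha\in\F_q^g\}.
\]
Then $|B_v|\le\ell q^g=\sqrt{|G|/q}$, which is small enough. A link
$\lambda$ of $z$ whose map is onto covers $\{z,-z\}\times\Omega_\lambda$.
The fraction of $G$ that is missed is thus at most
$\frac2{q-1}\cdot\frac{q+1}q+O(1/\ell)$. This is below $\eps$ if first
$q$ and then $\ell$ is chosen large.
\end{proof}

The second step moves from $G$ to $\Z_n$. It rests on the following
result on borrows in subtraction.

\begin{lemma}[Li, Li and Luo]\label{BORROW}
For every $\delta>0$ there are a positive integer $N$, a set of integers
$J\subseteq[0,N)$ with $|J|\le(1+\delta)\sqrt N$, and a function
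$F:\{0,\dots,N\}\to\{0,1\}$, such that $y-NF(y)\in J-J$ in $\Z$ for all
$y$, and $F(y)\ne F(y+1)$ for at most $\delta N$ values $y\in[0,N)$.
\end{lemma}

More precisely, Lemmas~2.1 and~2.2 of \cite{LLL} start from a set of $a$
residues whose differences cover $\Z_h$, with $h>1$ odd. For each $k$
they give $N=h^k$, $|J|=a^k$ and fewer than $2^{-k}N$ changes of $F$. To
obtain the form above, fix a large $k$ and then take a large Singer set.

\begin{proof}[Proof of Theorem~\ref{THM:GRAPH}]
Let $0<\eps<1/3$. Take $G=\Z_{b_2}\times\dots\times\Z_{b_s}$ and the
$B_v$ from Lemma~\ref{GROUP}, and take $N,J,F$ from Lemma~\ref{BORROW}
with $\delta=\eps/s$. Put $C=N^s|G|$. None of these depend on $n$. By the
prime number theorem we can choose $b_1=b=p^2+p+1$, with $p$ prime, such
that $bC/n\to1$. Let $S\subseteq\Z_b$ be a Singer set. Represent
$\Z_{b_i}$ by $[0,b_i)$, put $m_i=\prod_{j<i}(b_jN)$, and define sets of
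integers
\[
A_v=\Bigl\{\sum_{i=1}^sm_i(a_i+b_id_i):
(a_1,\dots,a_s)\in S\times B_v,\ d_1,\dots,d_s\in J\Bigr\}.
\]
They have at most $(1+\eps)(1+2\eps)(1+o(1))\sqrt{n/(2e)}$ elements.

Consider integers $t_i\in[0,b_iN)$ and put $y_i=\lfloor t_i/b_i\rfloor$.
Call $(t_1,\dots,t_s)$ \emph{good} if $F(y_i)=F(y_i+1)$ for all $i$, and
if the image of $(t_2,\dots,t_s)$ in $G$ lies in $B_u-B_v$ for some edge
$uv$. In that case there are $a\in S\times B_u$ and $a'\in S\times B_v$
with $a_i-a_i'\equiv t_i\pmod{b_i}$ for all $i$. Then
$t_i=a_i-a'_i+b_iy_i'$ with $y_i'\in\{y_i,y_i+1\}$, and
$y_i'-NF(y_i)\in J-J$. Consequently
\begin{equation}
\sum_{i=1}^sm_i\bigl(t_i-b_iNF(y_i)\bigr)\in A_u-A_v .
\label{COVERED}
\end{equation}

Goodness depends only on the tuple $(y_1,t_2,\dots,t_s)$. There are $C$
such tuples, and at least $(1-2\eps)C$ are good. For a fixed tuple, the
left side of \eq{COVERED} runs through the interval $[bz,bz+b)$, where
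\[
z=y_1-NF(y_1)+\sum_{i\ge2}\frac{m_i}b\bigl(t_i-b_iNF(y_i)\bigr).
\]
The integer $z$ does not depend on $n$. Its residue modulo $C$ determines
in turn $y_1,t_2,\dots,t_s$, as mixed-radix digits. So different tuples
give different residues.

Now reduce modulo $n$ and rescale by $1/n$. The intervals converge to
distinct arcs $[z/C,(z+1)/C)$ of $\mathbb R/\Z$. For large $n$, the
intervals of the good tuples therefore miss at most $3\eps n$ residues,
and these form at most $C$ arcs. With $w=\lceil\sqrt{3\eps n}\,\rceil$,
cover them by at most $w+C$ intervals of length $w$. For one edge $uv$,
add the left endpoints of these intervals to $A_u$, and add
$0,-1,\dots,1-w$ to $A_v$. All of $\Z_n$ is now covered. Since $H$ is
fixed and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Shortest schedules}

We now prove Theorem~\ref{THM:UPPER} for $\mu>0$. By the next lemma, only
the schedule remains to be found.

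\begin{lemma}\label{SCALE}
Let $\mu>0$. Suppose there are schedules with width $m$, cost $c$ and
$e\to\infty$ edges, $e'$ of them split, such that
\[
m/\sqrt{2e}\to\mu,\qquad c/\sqrt{2e}\to\tau,\qquad e'/e\to\rho-1,
\]
where $e'=0$ if $\rho=1$. Then $T(n,M,\rho)\le(\tau+o(1))\sqrt n$
whenever $M/\sqrt n\to\mu$.
\end{lemma}

\begin{proof}
Let $0<\delta<\mu/2$. At the end of each schedule, load and open
$\lceil\delta\sqrt{2e}\,\rceil$ new items together, then close and
discard them. For large $e$ this leaves the width unchanged. It creates
no split edge, multiplies the number of edges by $1+\delta^2+o(1)$, and
adds $(2\delta+o(1))\sqrt{2e}$ to the cost. So we can fix one extended
schedule whose parameters satisfy
\[
m<\mu\sqrt{2e},\qquad c<(\tau+2\delta)\sqrt{2e},\qquad
e'=0\ \text{ or }\ e'<(\rho-1)e .
\]
Apply Theorem~\ref{THM:GRAPH} to its graph, obtaining sets of size at
most $L=(1+o(1))\sqrt{n/(2e)}$. Replace each item $v$ by $L$ items whose
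offsets run through $A_v$, and each move by the corresponding $L$ moves.
The new schedule has width $mL$ and cost $cL$. The offsets form a base,
and at most $e'L^2$ distances lack a joint edge. For large $n$ we have
$mL+3\le M$ and $e'L^2\le(\rho-1)n/2$. Lemma~\ref{RUN} then gives
$T\le(\tau+2\delta)\sqrt n$.
\end{proof}

\paragraph{Cases (a) and (b).}
Take a queue of capacity $m\to\infty$ whose items have total size
$\Lambda\ge m$. Its $s$ light items stand together in the middle. If
$s>0$, we require full items of total size at least $m$ on either side of
them. The cost is $c=\Lambda+2s$. Let $e_i$ be the number of edges with
$i$ light ends, so that $e'=e_2$.

Let $\omega_v$ be the size of item $v$, and let $\Lambda_v$ be the total
size of the items up to $v$. When $v$ is loaded, the older items present
have total size $\min(\Lambda_v,m)+O(1)$. Summing $\omega_u\omega_v$ over
the edges gives
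\[
4e_0+2e_1+e_2=m\Lambda-\tfrac12m^2+O(\Lambda).
\]
The neighbours of each light item have total size $2m+O(1)$, so that
\[
2e_1+2e_2=2ms+O(s).
\]
Adding the two equations, we obtain
\begin{equation}
4e-e'=mc-\tfrac12m^2+O(\Lambda).
\label{EXACT}
\end{equation}
This is the count of section~\ref{LOWER} with equality: to leading order,
no encounter is wasted.

It remains to fit the parameters. Let $s=\lfloor\sigma m\rfloor$ and
$\Lambda=\lambda m+O(1)$. Then $e'/m^2\to\gamma$, where
$\gamma=\sigma^2/2$ for $\sigma\le1$ and $\gamma=\sigma-\frac12$ for
$\sigma\ge1$. In both cases $\sigma\le\gamma+\frac12$. Choose $\sigma\ge0$
and $\lambda$ by
\[
\gamma=\frac{\rho-1}{2\mu^2},\qquad
\lambda+2\sigma=\frac2{\mu^2}+\frac12-\gamma .
\]
Such a queue exists. In case (a) there is room for the full items on both
sides, because
\[
\lambda-\sigma\ge\frac2{\mu^2}-1-4\gamma=\frac{2(2-\rho)}{\mu^2}-1\ge2 .
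\]
In case (b) we have $s=0$ and $\lambda=2/\mu^2+\frac12\ge1$.

By \eq{EXACT}, $2e/m^2\to1/\mu^2$. It follows that $e'/e\to\rho-1$ and
\[
\frac c{\sqrt{2e}}\to\mu(\lambda+2\sigma)=\frac{5-\rho}{2\mu}+\frac\mu2 .
\]
Lemma~\ref{SCALE} gives $T\le(1+o(1))B$.

\paragraph{Case (c).}
Load $k$ items and keep them all. Let
$b=\max\{1,\lceil(1-\sqrt{\rho-1})k\rceil\}$. Open the items in order;
whenever $b$ are open, close the oldest before opening the next. The
width is $k+b$ and the cost is $2k$. All $\binom k2$ pairs are edges, and
$\binom{k-b+1}2$ of them are split. As $k\to\infty$, Lemma~\ref{SCALE}
applies with $\mu=2-\sqrt{\rho-1}$ and $\tau=2$. This completes the proof
of Theorem~\ref{THM:UPPER}. \qed

\subsection{Coarse grained machines}

Let there be $n=\nu p$ elements on $p$ processors. Each processor starts
with $\nu$ coordinates and ends with $\nu$ results, and a shift still
moves one word per processor. Fix $\rho\in[1,2]$, suppose that
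$M/\nu\to\infty$ and $M=o(\nu\sqrt p)$, and allow $(\rho+o(1))n^2/2$
evaluations in all. Then
\begin{equation}
\bigl(5-\rho+o(1)\bigr)\,\frac{n^2}{2pM}
\end{equation}
shifts are necessary and sufficient. In our model and in this range, this
is the leading constant of the bound $\Theta(n^2/(pM))$ of
\cite{DRISCOLL}.

For the lower bound, the term $2$ in \eq{INTAKE} becomes $2\nu$. Hence
$pM(T+2\nu)\ge\dim S\ge(5-\rho-o(1))n^2/2$, and $\nu=o(n^2/(pM))$. This
holds also for the machines of section~\ref{MIMD}. For the upper bound,
run the algorithm of section~\ref{SMALL} for $p$ processors and
$\lfloor M/\nu\rfloor$ arrays on blocks of $\nu$ words. A shift becomes
$\nu$ shifts, and an evaluation becomes $\nu^2$ evaluations. The $o(n^2)$
pairs within a block are computed at home.

\section{Discussion\label{DISC}}

\paragraph{Summary}
For black-box programs without feedback, one count of encounters bounds
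shifts, storage and evaluations together, and \eq{LAW} is asymptotically
exact in the ranges of Theorem~\ref{THM:UPPER}. If each pair is evaluated
once, the regular base of \cite{LSBS} is asymptotically optimal for
growing $M=o(\sqrt n)$. For larger $M\le2\sqrt n$, the second term of its
cost $2n/M+M$ can be halved, and no more is possible. If pairs may be
evaluated again, the optimum for growing $M=o(\sqrt n)$ falls linearly
with the extra work, from $2n/M$ to $3n/(2M)$, and then stays constant.

\paragraph{Conclusions}
We have not determined the leading constant when $\rho>1$ and
$\sqrt{2(2-\rho)/3}<\mu<2-\sqrt{\rho-1}$, nor when $M$ is bounded. In the
first of these ranges the optimum lies asymptotically between
$B(n,M,\rho)$ and $B(n,M,1)$, which differ by a factor of at most $4/3$.
The lower bound says nothing about methods that exploit the form of a
particular force law. Finally, the constructions are asymptotic, and that
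of Theorem~\ref{THM:GRAPH} needs extremely large $n$. For a machine of a
given size, Lemma~\ref{RUN} reduces the design of such an algorithm to a
finite search for offsets, with Theorem~\ref{THM:LOWER} as the benchmark.

\end{document}
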